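\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\newtheorem{prob}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}

\title[Weyl multipliers of product systems]{The exact Weyl multiplier for product systems of normalized martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\phi_k$ be real martingale differences with conditional variance one, and let $\psi_n$ be their finite products in Paley's order. We prove that $\sum a_n\psi_n$ converges almost surely whenever
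$\sum a_n^2\sqrt{\log n\,\log\log\log n}<\infty$. No multiplier of smaller order works for this class, even under the restriction $|\phi_k|\le1+\varepsilon$. We also show that a permutation of the binary digits of the frequencies can make the trigonometric Fourier series of a continuous function diverge almost everywhere.
\end{abstract}

\maketitle

\section{Introduction}

The product system of random variables $\phi_1,\phi_2,\ldots$ is the sequence
\[
\psi_n=\prod_{k\ge1}\phi_k^{n_k},\qquad n=\sum_{k\ge1}n_k2^{k-1},\quad n_k\in\{0,1\}.
\]
It lists the chaos of all orders generated by $\{\phi_k\}$. The Rademacher functions $r_k$ produce the Walsh--Paley system, and the functions $\exp(2\pi i2^{k-1}x)$ produce $\{e^{2\pi inx}\}_{n\ge0}$. Following Alexits \cite{Alex}, one calls $\{\phi_k\}$ multiplicative if $\E\psi_n=0$ for $n\ge1$. We write $S_l=\sum_{n<l}a_n\psi_n$. A positive nondecreasing sequence $w(n)$ is a Weyl multiplier for $\{\psi_n\}$ if $S_l$ converges almost surely whenever $\sum|a_n|^2w(n)<\infty$. If $w\equiv1$ has this property, $\{\psi_n\}$ is a convergence system. The letters $C,c$ denote positive absolute constants.

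Our starting point is the following pair of results.

\begin{OldTheorem}[Karagulyan \cite{Kar}]\label{TA}
If $\{\phi_k\}$ is real and multiplicative, $|\phi_k|\le1$, and $G:\mathbb R^m\to\mathbb R_+$ is convex in each variable, then $\E G(\phi_1,\ldots,\phi_m)\le\E G(r_1,\ldots,r_m)$.
\end{OldTheorem}

\begin{OldTheorem}[Billard \cite{Bil}, Sj\"olin \cite{Sjo}]\label{TB}
For the Walsh--Paley system, $\E\sup_l|S_l|^2\le C\sum|a_n|^2$.
\end{OldTheorem}

Together they show that a real multiplicative system bounded by one generates a convergence system. Results of this kind go back to Schipp, who also treated dyadic martingale differences of modulus one \cite{Sch1,Sch2}.

The bound $|\phi_k|\le1$ is a severe restriction. Combined with the normalization $\E\phi_k^2=1$, it leaves only the Rademacher sequence. Dividing $\phi_k$ by a constant is harmless for chaos of bounded order, the main subject of \cite{Kar}, but for the whole product system it costs a power of $n$.

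We remove the boundedness assumption for martingale differences. A sequence of real random variables $\phi_k$, adapted to a filtration $\{\F_k\}_{k\ge0}$, is a \emph{normalized martingale difference} if
\begin{equation}\label{md}
\E(\phi_k\mid\F_{k-1})=0,\qquad \E(\phi_k^2\mid\F_{k-1})=1,\qquad k\ge1.
\end{equation}
Its product system is orthonormal, so $\log^2n$ is a Weyl multiplier by the Menshov--Rademacher theorem \cite{KS}. We know of no smaller multiplier in the literature for this class. (The multiplier $\log n$ of \cite{Kar2} concerns non-overlapping linear combinations of martingale differences.) The exact order turns out to be
\[
w_0(n)=\sqrt{\log n\,\log\log\log n},\qquad n\ge16,
\]
where we put $w_0(n)=w_0(16)$ for $n<16$.

\begin{theorem}\label{T1}
Let real random variables $\phi_k$ satisfy \eqref{md}. Then for real coefficients $a_n$, any $t>0$ and $1\le K\le m$,
\begin{equation}\label{main}
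\PP\Big(\max_{l\le2^m}|S_l|>t\Big)\le \frac{C\sqrt{mK}}{t^2}\sum_{n<2^m}a_n^2+2e^{-K}.
\end{equation}
Moreover, $w_0(n)$ is a Weyl multiplier for $\{\psi_n\}$.
\end{theorem}

\begin{theorem}\label{T2}
For every $\varepsilon>0$ there is a real sequence satisfying \eqref{md} and $|\phi_k|\le1+\varepsilon$ whose product system has no Weyl multiplier $w(n)=o(w_0(n))$.
\end{theorem}

In particular, the analogue of Theorem \ref{TB} fails as soon as the bound $1$ is replaced by $1+\varepsilon$. Theorem \ref{T1} and Kronecker's lemma give the following.

\begin{corollary}
If $\phi_k$ are independent real random variables with mean zero and variance one, then $w_0(n)$ is a Weyl multiplier for their product system. If only $\sum a_n^2<\infty$, then $S_l=o\big((\log l\,\log\log\log l)^{1/4}\big)$ almost surely.
\end{corollary}

This covers, after normalization, the independent two-valued variables that are extremal in \cite{Kar}. Their products form the Walsh basis of a biased Bernoulli measure. For related generalized Walsh bases, convergence along the martingale subsequence was proved in \cite{DP}. We do not claim that $w_0$ is exact for independent variables.

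\begin{remark}
The proof of Theorem \ref{T1} is an induction over dyadic blocks of indices with an auxiliary function, in the manner of Burkholder \cite{Bur}. The same block structure underlies Schipp's tree martingales \cite{Wei} and the recent work \cite{Cub}. We use an exponent $2+\theta$ and a change of measure under which $|\phi_k|^{2+\theta}$ has mean one. After $m$ steps the density is still bounded above and below with high probability, provided $\theta^2m$ is small. This is the source of the square root. The example in Theorem \ref{T2} was suggested by the square root law of covert communication \cite{BGT}, and it uses a random linear tree code (cf.\ \cite{Schu}).
\end{remark}

The exponentials $\exp(2\pi i2^{k-1}x)$ are complex multiplicative and have modulus one, in whatever order they are listed. In the natural order their product system is a convergence system by Carleson's theorem \cite{Car}. In another order it can fail even to have the multiplier $w_0$.

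\begin{theorem}\label{T3}
There is a permutation $\gamma$ of the positive integers such that the product system of $\exp(2\pi i2^{\gamma(k)-1}x)$, which is a rearrangement of $\{e^{2\pi inx}\}_{n\ge0}$, has the following properties.
\begin{enumerate}
\item The Fourier series of some continuous function with nonnegative spectrum diverges unboundedly almost everywhere in this order.
\item No sequence $w(n)=o(\log n/\log\log n)$ is a Weyl multiplier.
\end{enumerate}
\end{theorem}

\begin{remark}
Divergence after an unrestricted rearrangement is classical, and is due to Kolmogorov, Zahorski and Olevskii; see \cite{Ole}, and \cite{Kar3,Lew} for quantitative results. What is new in Theorem \ref{T3} is that only the digits are permuted. For the Walsh system such a permutation is induced by a measure preserving map and has no effect on convergence.
\end{remark}

\section{Proof of Theorem \ref{T1}}

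In the next three lemmas $\phi$ is a real random variable with $\E\phi=0$ and $\E\phi^2=1$. We put
\[
\sigma=\big\||\phi|-1\big\|_2\le\sqrt2,\qquad 0<\theta\le\min(1/10,m^{-1/2}),\qquad q=2+\theta .
\]
Define
\[
\omega(x)=\frac q2\cdot\frac{x^2-1}{|x|^q-1}=\Big(\int_0^1(1-s+sx^2)^{\theta/2}ds\Big)^{-1},
\qquad \lambda=\frac{\omega(\phi)}{\E\omega(\phi)}.
\]

\begin{lemma}\label{L1}
We have
\[
\E\lambda=\E\lambda|\phi|^q=1,\qquad \lambda\le2,\qquad\lambda|\phi|^\theta\le2,\qquad
|\E\lambda\phi|+\big|\E\lambda\phi|\phi|^\theta\big|\le C\theta\sigma .
\]
Moreover, $\E\lambda^t\le\exp(Ct^2\theta^2)$ for $1\le|t|\le1/(4\theta)$.
\end{lemma}

\begin{proof}
The definition gives $0<\omega\le q/2$ and $|x|^\theta\omega(x)=\omega(1/x)$. It also gives $\E\omega(\phi)(|\phi|^q-1)=0$, so $\E\lambda|\phi|^q=1$. For $|x|\ge1$ we have $|x|^{-\theta}\le\omega(x)\le1$. For $|x|\le1$, concavity of $1/\omega$ in $x^2$ gives $1\ge1/\omega(x)\ge1-(1-x^2)\theta/q$. In both cases
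\begin{equation}\label{om}
|\omega(x)-1|\le\theta\big||x|-1\big| .
\end{equation}
Hence $|\E\omega(\phi)-1|\le\theta\sigma$, which yields both pointwise bounds. Since $\E\phi=0$, the bounds for the two means follow from \eqref{om} at $x=\phi$ and at $x=1/\phi$.

Finally, $|\log\lambda|\le4\theta\log(2+|\phi|)$. For $t$ in the stated range, Taylor's formula gives
\[
\lambda^t-1-t(\lambda-1)\le Ct^2(\log\lambda)^2e^{|t\log\lambda|}\le Ct^2\theta^2(2+|\phi|)^2 ,
\]
and it remains to take expectations.
\end{proof}

Our auxiliary function is
\[
V(T,x)=|T|^q\big(1-100x^2/T^2\big)_+^3,\qquad V(0,x)=0 .
\]
It is of class $C^2$, and $V(sT,sx)=|s|^qV(T,x)$ for real $s$. Its first derivatives are bounded by $C|T|^{q-1}$ and its second derivatives by $C|T|^\theta$. Also
\begin{equation}\label{V}
V(T,x)\le|T|^q\le V(T,x)+300x^2|T|^\theta,\qquad |T|^q\le C\big(V(T,x)+|x|^q\big).
\end{equation}
For real $x,y$ we write
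\[
r=(x^2+y^2)^{1/2},\qquad \kappa=\min(x^2,y^2)+\sigma^2y^2 .
\]

\begin{lemma}\label{L2}
For all real $T,x,y$,
\begin{align}
\E\lambda V(T+\phi y,x+\phi y)&\le(1+C/m)V(T,x)+Cr^q/m+C\kappa r^\theta,\label{left}\\
\E\lambda V(\phi T,x+\phi y)&\le(1+C/m)V(T,y)+Cr^q/m+C\kappa r^\theta.\label{right}
\end{align}
\end{lemma}

\begin{proof}
Put $D=|T|+r$. It suffices to show that the left sides exceed $V(T,x)$ and $V(T,y)$, respectively, by at most
\begin{equation}\label{err}
C(\theta^2D^q+\kappa D^\theta).
\end{equation}
Indeed, $\theta^2\le1/m$. If $D\le mr$, then $D^\theta\le Cr^\theta$. If $D>mr$, then $\kappa D^\theta\le3D^q/m^2$. The last inequality in \eqref{V} then bounds $D^q/m$ as required. Note that \eqref{err} also dominates $C\theta\sqrt\kappa\,D^{q-1}$.

We begin with \eqref{right}. If $|y|\le|x|$, its left side is at most $|T|^q\le V(T,y)+300\kappa D^\theta$. If $|x|<|y|$, we use
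\[
V(\phi T,x+\phi y)\le|\phi|^qV(T,y)+x\phi|\phi|^\theta\,\partial_2V(T,y)+Cx^2|\phi T|^\theta
\]
and Lemma \ref{L1}.

For \eqref{left}, Taylor's formula and Lemma \ref{L1} bound the excess by
\[
C\theta\sigma|y|D^{q-1}+Cy^2D^\theta .
\]
This is enough if $|x|\ge|y|/12$ or $\sigma\ge1/12$, because then $y^2\le144\kappa$. Suppose that neither holds. If $T=x$, the left side vanishes. Otherwise we may assume by homogeneity that $T-x=1$, so $D\ge1$. Put $v(u)=V(1+u,u)$. We have to compare $\E\lambda v(x+\phi y)$ with $v(x)$.

The function $v$ is at most $2$ and vanishes for $|u|\ge1/9$. On its support,
\[
v(u)\le(1+u)^q-100u^2(1+u)^\theta\le1+qu .
\]
Since $v(0)=1$, $v'(0)=q$ and $|v''|\le C$, we get for all real $u$
\begin{equation}\label{v}
1+qu-Cu^2\le v(u)\le1+qu+9u^2\mathbf 1_{\{|u|>1/3\}} .
\end{equation}

Let $|y|\le1/4$. Then $|x+\phi y|>1/3$ forces $|\phi|>5/4$, and hence $|x+\phi y|\le10(|\phi|-1)|y|$. By \eqref{v},
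\[
\E\lambda v(x+\phi y)\le1+qx+C\theta\sigma|y|+C\sigma^2y^2\le v(x)+C(\theta^2+\kappa).
\]
Let $|y|>1/4$. Then $v(x+\phi y)=0$ unless $|\phi|<3/4$, and this event has probability at most $16\sigma^2\le1/9$. Thus $\E\lambda v(x+\phi y)\le4/9\le v(x)+Cx^2$, again by \eqref{v}.
\end{proof}

The terms $\kappa r^\theta$ will be summed with the help of the convex function
\[
g(u)=\int_0^u\min(s,4)^{\theta/2}ds,\qquad 0\le g(u)\le2u .
\]

\begin{lemma}\label{L3}
The quantity $\Delta=\E g((x+\phi y)^2)-g(x^2)-g(y^2)$ is nonnegative. If $r\le1$, then $\Delta\ge c\theta\kappa r^\theta$.
\end{lemma}

\begin{proof}
Put $z=x+\phi y$, so that $\E z^2=r^2$. Then $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1=g(r^2)-g(x^2)-g(y^2),\qquad \Delta_2=\E g(z^2)-g(r^2).
\]
Both terms are nonnegative by convexity. Let $0<r\le1$ and $u=\min(x^2,y^2)/r^2\le1/2$. Then
\[
\Delta_1=\tfrac2q r^q\big(1-u^{q/2}-(1-u)^{q/2}\big)\ge\tfrac2q r^qu(1-u^{\theta/2})\ge c\theta r^\theta\min(x^2,y^2).
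\]
On $(0,4r^2)$ we have $g''\ge\theta r^{\theta-2}/8$. Therefore
\[
g(z^2)-g(r^2)-g'(r^2)(z^2-r^2)\ge\tfrac1{16}\theta r^\theta(|z|-r)^2 .
\]
For $|z|\le2r$ this is Taylor's formula. For $|z|>2r$ use that the left side divided by $z^2-r^2$ increases with $z^2$. Thus $\Delta_2\ge c\theta r^\theta\E(|z|-r)^2$. Finally, $\sigma|y|\le\||z|-r\|_2+2|x|$ and $\sigma^2\le2$, whence
\[
\sigma^2y^2\le2\E(|z|-r)^2+8\min(x^2,y^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By homogeneity we may take $t=21$. Let $\theta=c_0/\sqrt{mK}$ with a small absolute constant $c_0$. For $0\le k\le m$ and $0\le i<2^{m-k}$, consider the block sum and its tails,
\[
e_{k,i}=\sum_{n<2^k}a_{i2^k+n}\psi_n,\qquad \sum_{l\le n<2^k}a_{i2^k+n}\psi_n\quad(0\le l\le2^k).
\]
Let $T^+_{k,i}$ and $T^-_{k,i}$ be the largest and the smallest tail. Put
\[
Q_k=\sum_ie_{k,i}^2,\qquad G_k=\sum_ig(e_{k,i}^2),\qquad
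U_k=\sum_i\big(V(T^+_{k,i},e_{k,i})+V(T^-_{k,i},e_{k,i})\big).
\]
Then $U_0=0$ and $Q_0=\sum_{n<2^m}a_n^2$.

With $x=e_{k,2i}$ and $y=e_{k,2i+1}$ we have $e_{k+1,i}=x+\phi_{k+1}y$. Hence $Q_k$ is a martingale, and $G_k$ is a submartingale with $\E G_m\le2Q_0$. The numbers $T^\pm_{k+1,i}$ are the largest and the smallest of the four numbers
\[
T^\pm_{k,2i}+\phi_{k+1}y,\qquad \phi_{k+1}T^\pm_{k,2i+1}.
\]
Since $V\ge0$, their contribution to $U_{k+1}$ is at most the sum over all four.

Let $\lambda_k=\omega(\phi_k)/\E(\omega(\phi_k)\mid\F_{k-1})$ and $\Lambda_k=\lambda_1\cdots\lambda_k$. Apply Lemmas \ref{L2} and \ref{L3} to the conditional distribution of $\phi_{k+1}$. On $\{Q_k\le1\}$ this gives
\begin{equation}\label{rec}
\E(\lambda_{k+1}U_{k+1}\mid\F_k)\le\Big(1+\frac Cm\Big)U_k+\frac CmQ_k+\frac C\theta\,\E(G_{k+1}-G_k\mid\F_k).
\end{equation}
Let $\tau$ be the first $k\le m$ with $Q_k>1$ or $|\log\Lambda_k|>1$, and let $\tau=\infty$ if there is none. Multiply \eqref{rec} by $\Lambda_k\mathbf 1_{\{\tau>k\}}\le e$. The numbers $u_k=\E\Lambda_kU_k\mathbf 1_{\{\tau\ge k\}}$ then satisfy
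\[
u_{k+1}\le(1+C/m)u_k+CQ_0/m+C\theta^{-1}\E(G_{k+1}-G_k),
\]
so $u_m\le CQ_0/\theta$.

If $\tau=\infty$ and some $|S_l|$ exceeds $21$, then $|e_{m,0}|\le1$ and an extreme tail exceeds $20$ in modulus. This implies $\Lambda_mU_m\ge1$. Consequently
\[
\PP\big(\max_{l\le 2^m}|S_l|>21\big)\le CQ_0/\theta+\PP(\tau\le m).
\]
Apply Doob's inequality to $Q_k$ and to $\Lambda_k^{\pm2K}$, and use Lemma \ref{L1}. For small $c_0$ we obtain
\[
\PP(\tau\le m)\le Q_0+2\exp(-2K+CK^2\theta^2m)\le Q_0+2e^{-K}.
\]
This proves \eqref{main}.

Now let $\sum a_n^2w_0(n)<\infty$. Complex coefficients are split into real and imaginary parts. The sums $S_{2^k}$ form an $L^2$-bounded martingale and converge almost surely. For large $s$, apply \eqref{main} to the part of the series with $2^{2^{s-1}}\le n<2^{2^s}$, taking $m=2^s$ and $K=2\log s$. On this range $\sqrt{mK}\le Cw_0(n)$, so for every $t>0$ the resulting probabilities are summable in $s$. The Borel--Cantelli lemma completes the proof.
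\end{proof}

\section{Proof of Theorem \ref{T2}}

We call a variable \emph{neutral} if, given the past, it equals $\pm1$ with probability $1/2$ each. We call it \emph{active} if, given the past, it equals $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. The choice between the two laws may depend on the past. Every such sequence satisfies \eqref{md}.

\begin{lemma}\label{L4}
There are absolute constants $C_0,N_0$ with the following property. Let $N\ge N_0$ and $L$ be powers of two, and let $J$ be an integer with
\[
N\le J\le N^{3/2},\qquad Je^{C_0J/N}\le L\le2^J .
\]
Then there are $m\le CNJ$ neutral or active variables and real coefficients with $\sum_{n<2^m}a_n^2=1$ such that
\[
\PP\Big(\max_{l,l'\le2^m}|S_l-S_{l'}|\ge\sqrt L\Big)\ge\frac J{28L}.
\]
\end{lemma}

Chebyshev's inequality allows probability $1/L$ for a single sum, so the gain is a factor $J$. In our polynomial certain block sums add up in pairs $J$ times in succession. At each addition a twin pair cancels. The cancelling blocks contribute nothing to the total, but they appear in the partial sums. Active variables are used to make one of them large.

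\begin{proof}
\emph{The polynomial.} Take $N$ binary trees of depth $8J$, with the children of each vertex labelled $0$ and $1$. We descend through them in $J$ stages. Each stage consists of seven \emph{rounds} followed by one \emph{merge}. We go down one level at the start of each round and at each merge. A round consists of one \emph{main step} and three \emph{reserve steps}. Define integers $d_i$ by
\begin{equation}\label{di}
2^{d_i}=LN4^{J+1-i},\qquad 1\le i\le J .
\end{equation}
After the last stage there are $d_1\le4J$ \emph{final steps}, at the level of the leaves. There are at most $32J$ steps in all.

Put $B=10N$. For each step $t$, let $h_t$ be a uniformly random map from the vertices of the current level to $\{1,\ldots,B\}$. For a main step of stage $i$, let also $\ell_t$ be a uniformly random linear functional of $j\in\mathbb F_2^J$ depending only on $j_i,\ldots,j_J$. These maps are drawn at step $t$, independently of each other and of the past. We fix them at the end.

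The variables, in order of appearance, are as follows. Step $t$ has variables $\xi_{t,\beta}$, $1\le\beta\le B$. A main step also has variables $\eta_{t,\beta,0}$ and $\eta_{t,\beta,1}$. The $i$-th merge has one neutral variable $\epsilon_i$. At the very end come $8J+\log_2N$ neutral variables, whose distinct products $\chi_y$ we index by the leaves $y$. The total number of variables is at most $CNJ$.

A \emph{path} is a pair $(y,j)$, where $y$ is a leaf and $j\in\mathbb F_2^J$. Its \emph{term} is the product of $(N2^{9J})^{-1/2}\chi_y$ and the following factors:
\begin{itemize}
\item $\xi_{t,\beta}\,\eta_{t,\beta,\ell_t(j)}$ for each main step, and $\xi_{t,\beta}$ for each other step, where $\beta$ is the value of $h_t$ at the current ancestor of $y$;
\item $((-1)^{b_i}\epsilon_i)^{j_i}$ for the $i$-th merge, where $b_i$ is the label of the child that leads to $y$ at this merge.
\end{itemize}
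Our polynomial is the sum of all terms. The $N2^{9J}$ paths give distinct products $\psi_n$, so $\sum a_n^2=1$.

\smallskip
\emph{The distribution.} We maintain a set $A$ of marked vertices of the current level and a counter $R$. Initially $A$ is the set of roots and $R=0$. Let $R_0=\lceil C_1J/N\rceil$, with $C_1$ a large absolute constant. The variables of one step are conditionally independent, and their laws are chosen by these rules.
\begin{enumerate}
\item At the start of a round, replace $A$ by the set of all children of its vertices.
\item In the main step, if $\beta\in h_t(A)$, then $\xi_{t,\beta}$ is active and both $\eta_{t,\beta,\cdot}$ are neutral. For the other $\beta$, $\xi_{t,\beta}$ is neutral and both $\eta_{t,\beta,\cdot}$ are active.
\item In a reserve step, if $|A|>N$ and $R<R_0$, all variables are active and $R$ increases by one. Otherwise all are neutral.
\item After each of these steps, remove from $A$ the vertices $v$ with $\xi_{t,h_t(v)}=0$. If $|A|>N$ at the end of a round, declare a \emph{breakdown} and make $A$ empty.
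\item In a final step, all variables are active and $R$ increases by one.
\end{enumerate}

It remains to describe the $i$-th merge. Let $v\in A$. All ancestors of $v$ were marked, so all $\eta$-variables met so far by paths through $v$ were neutral. The product of the step factors of such a path is therefore a nonzero number independent of $j$, times $(-1)^{\langle u,j\rangle}$ for some $u\in\mathbb F_2^J$. Replace $v$ in $A$ by its child with the label $b$ satisfying $(-1)^{b+u_i}\epsilon_i=1$. Call the other child a \emph{seed} of stage $i$.

Later steps do not change $u_i$. It follows by induction that the terms of paths through a seed of stage $i$ do not depend on $j_1,\ldots,j_{i-1}$. Note also that $|A|\le2N$ always, and that each stage has at most $N$ seeds.

\smallskip
\emph{Large blocks.} Call a step \emph{effective} if it contains active variables. This is known before $h_t$ is drawn. In an effective step every path meets exactly one active variable. The path \emph{survives} the step if that variable is nonzero. This has probability $1/2$, conditionally on the past and on $h_t,\ell_t$.

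A \emph{candidate} of a seed of stage $i$ is a path through that seed with $j_1=\cdots=j_{i-1}=0$. It is \emph{successful} if it survives all effective steps up to the moment when $R=d_i$. For large $C_0$ we have $d_i>R_0$, so this moment occurs during the final steps. Let $X$ be the number of successful candidates. We shall prove
\begin{equation}\label{mom}
\E X\ge J/(4L),\qquad \E X^2\le7\E X .
\end{equation}
These inequalities give $\PP(X>0)\ge J/(28L)$.

Let us first deduce the lemma from \eqref{mom}. Modify rule (5) by making all variables neutral after the first success. The probability of a success is unchanged. Suppose that $(y,j)$ is successful and its seed is of stage $i$. The $2^{i-1}$ paths with the same $y,j_i,\ldots,j_J$ have equal terms. They are exactly the paths whose indices agree with that of $(y,j)$ in all binary digits from the position of $\epsilon_i$ onwards. Their sum is thus a difference of two partial sums. By \eqref{di}, its square is
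\[
4^{i-1}\cdot\frac{2^{7J+d_i}}{N2^{9J}}=L .
\]
By Fubini's theorem we can fix all $h_t,\ell_t$ so that the probability of a success is still at least $J/(28L)$.

\smallskip
\emph{The first moment.} Suppose that an effective step starts with $n\le2N$ marked vertices. The number left has mean $n/2$ and variance at most $(n+n^2/B)/4\le n/2$.

For $t\le28J$, let $W_t$ be the value of $2^R|A|$ after step $t$. At a breakdown we take the value before $A$ is emptied, and keep it from then on. Then $W_t$ is a martingale with $W_0=N$. Put $W_t^*=\max_{s\le t}W_s$. By rule (3), $N2^R\le2W_t^*$. The conditional variance of $W_{t+1}$ is therefore at most $4^{R+1}N\le16(W_t^*)^2/N$. Doob's inequality gives $\E W_{t+1}^2\le(1+64/N)\E W_t^2$. Writing $W$ and $W^*$ for the values at $t=28J$, we obtain
\[
\E(W^*)^2\le4N^2e^{CJ/N}.
\]
For large $C_1$ it follows that
\[
\E\big[W;\ \text{breakdown with }R=R_0\big]\le\frac{2\E(W^*)^2}{N2^{R_0}}\le\frac N4 .
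\]

Consider a breakdown with $R<R_0$. All three reserve steps of that round were effective. At least two of them kept more than $7/10$ of the marked vertices, because $2(7/10)^2<1$. By Chebyshev's inequality this has conditional probability at most $C/N^2$. Such a round starts with $|A|>N/2$, so it multiplies $W_t$ by at most $32$. Summing over the rounds, we get
\[
\E\big[W;\ \text{breakdown with }R<R_0\big]\le CJ/N\le N/4
\]
for large $N_0$. Hence $\E(2^R|A|)\ge N/2$ at every merge.

Let $\rho$ be a seed of stage $i$, created when the counter equals $R$, and let $X_\rho$ count its successful candidates. There are $2^{9(J-i)+1}$ candidates. Each has survived so far and must survive exactly $7(J-i)+d_i-R$ more effective steps. The conditional mean of $X_\rho$ at this moment is therefore
\[
\mu_\rho=2\cdot4^{J-i}2^{R-d_i}=\frac{2^R}{2LN}.
\]
Summing over the seeds gives $\E X\ge J/(4L)$.

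\smallskip
\emph{The second moment.} Put $\Gamma=(1+1/B)^{32J}\le e^{4J/N}$, and choose $C_0$ so large that
\begin{equation}\label{Gam}
J2^{R_0}\Gamma\le L .
\end{equation}
Two paths at different vertices meet the same active variable with probability at most $1/B$. They both survive an effective step with probability at most $(1+1/B)/4$. Thus, once two candidates have separated, the conditional probability that both succeed is at most $\Gamma$ times the product of their conditional probabilities.

Let $\rho\ne\rho'$ be seeds, with $\rho$ created no later than $\rho'$. Conditionally on the past at the creation of $\rho'$, the mean of $X_\rho X_{\rho'}$ is at most $\Gamma\mu_{\rho'}$ times the mean of $X_\rho$. The sum of $\mu_{\rho'}$ over one stage is at most $2^{R_0}/(2L)$. By \eqref{Gam},
\begin{equation}\label{diff}
\E\sum_{\rho\ne\rho'}X_\rho X_{\rho'}\le2\Gamma J\,\frac{2^{R_0}}{2L}\,\E X\le\E X .
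\end{equation}

Now fix a seed $\rho$ of stage $i$ and a candidate $(y,j)$. Condition on the past at the creation of $\rho$ and on the success of $(y,j)$. The number of effective steps it must survive is fixed, and each is survived with conditional probability $1/2$. So the conditioning makes the active variables met by $(y,j)$ nonzero, and leaves all other conditional laws unchanged. We claim that $X_\rho$ now has mean at most $6$.

Consider a candidate $(y,j')$ and a main step of stage $k>i$, where $j'_s\ne j_s$ for some $s\ge k$. The current ancestor of $y$ is unmarked. With probability at least $1-2N/B=4/5$, its image under $h_t$ lies outside $h_t(A)$. Independently, $\ell_t(j')\ne\ell_t(j)$ with probability $1/2$. If both events occur, $(y,j')$ is killed with probability $1/2$. It therefore survives the step with probability at most $4/5$, and the stage with probability at most $(4/5)^7<1/4$.

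Group the vectors $j'\ne j$ by the last index $s$ at which they differ from $j$. For $i\le k\le J$, the mean number of candidates $(y,j')$ surviving through stage $k$ is at most
\begin{equation}\label{list}
1+\sum_{s=i}^J2^{s-i}4^{-(\min(s,k)-i)}\le5\cdot2^{J-k}.
\end{equation}
Taking $k=J$, we see that the leaf $y$ contributes at most $5$.

Any other leaf $y'$ below $\rho$ separates from $y$ at one of at most $8J$ levels. Fix such a level in stage $k+1$, where $k\ge i$, and let $a$ be the number of main steps still to come. At most $2^{a+J-k}$ leaves separate there. Until then $(y',j')$ survives exactly when $(y,j')$ does. Afterwards it succeeds with probability at most $\Gamma2^{-a-d_i+R_0}$. By \eqref{list}, \eqref{di} and \eqref{Gam}, this level contributes at most
\[
5\cdot4^{J-k}\,\Gamma\,2^{R_0-d_i}\le\frac5{4JN}.
\]
The total is at most $5+10/N\le6$, as claimed. Hence $\E\sum_\rho X_\rho^2\le6\E X$. Together with \eqref{diff}, this proves \eqref{mom}.
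\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For all large $s$, apply Lemma \ref{L4} with
\[
N_s=2^s,\qquad J_s=2^s\lfloor C_0^{-1}\log s\rfloor,\qquad sJ_s\le L_s<2sJ_s .
\]
Append one neutral variable and multiply the polynomial by it. Call the result $f_s$. Place these finite sequences one after another and make them independent.

Choose an integer $p$ with $2^{1/(2p)}\le1+\varepsilon$. Replace every variable by a product of $p$ consecutive, conditionally independent variables. For a neutral variable the factors are neutral. For an active variable they are symmetric, have modulus $2^{1/(2p)}$ with probability $2^{-1/p}$, and vanish otherwise. The new sequence satisfies \eqref{md} and is bounded by $1+\varepsilon$. Its product system contains the old one in the same order.

The polynomials $f_s$ occupy disjoint successive intervals of indices, on which $\log n=O(4^s\log s)$. There $w_0(n)=O(2^s\log s)=O(J_s)$. If $w=o(w_0)$, then $w(n)\le\delta_sJ_s$ on these intervals, with $\delta_s\to0$. Choose a set $\mathcal S$ of integers such that
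\[
\sum_{s\in\mathcal S}\frac1s=\infty,\qquad\sum_{s\in\mathcal S}\frac{\delta_s}s<\infty .
\]
A sufficiently sparse union of intervals $[2^k,2^{k+1})$ will do. The coefficients of $\sum_{s\in\mathcal S}L_s^{-1/2}f_s$ satisfy $\sum a_n^2w(n)<\infty$. Within the $s$-th interval its partial sums oscillate by at least $1$ with probability at least $1/(56s)$. These events are independent, so the series diverges almost surely by the Borel--Cantelli lemma.
\end{proof}

\section{The trigonometric system}

An ordering of the binary digits, from the least to the most significant, determines an ordering of the nonnegative frequencies. Theorem \ref{T3} rests on the following finite statement.

\begin{lemma}\label{L5}
For every large $m$ there are an integer $n\le Cm\log m$, an ordering of the first $n$ binary digits that leaves the last one in place, and a trigonometric polynomial $g$ with spectrum in $[2^{n-1},2^n)$ such that
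\[
\|g\|_2\le C,\qquad \|g\|_\infty\le2m^{1/4},
\]
and the maximal partial sum of $g$ in this ordering exceeds $c\sqrt m$ on a set of measure at least $c$.
\end{lemma}

\begin{proof}
Put $\alpha=1/(10\sqrt m)$ and
\[
H(z)=\sqrt\alpha\,\exp\Big(\frac2\pi\log\frac1\alpha\cdot\arctan z\Big).
\]
This function is analytic in the unit disc, and $\alpha\le|H|\le1$. We have $|H|=1$ on the right half of the circle and $|H|=\alpha$ on the left half. The function $u_1=zH$ has positive spectrum, and $u_0=\alpha/\overline H$ has nonpositive spectrum.

Let $\nu$ be the indicator of the right half. Let $y(z)=\bar z$ on the right half and $y(z)=z$ on the left half. Then
\[
|u_{\nu(z)}(z)|=1,\qquad u_{1-\nu(z)}(z)=\alpha y(z)u_{\nu(z)}(z),\qquad \int y=0,\qquad\int\nu y=\frac1\pi .
\]
In particular $\|u_0+u_1\|_{12}=\|1+\alpha y\|_{12}\le1+C/m$.

Let $z_1,\ldots,z_m$ be independent and uniform on the circle, and let $\nu_k=\nu(z_k)$. Expand
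\[
F=\prod_{k=1}^m(u_0+u_1)(z_k)=\sum_{j\in\{0,1\}^m}\prod_{k=1}^mu_{j_k}(z_k),\qquad\|F\|_{12}\le C .
\]
Order the terms lexicographically, with $j_m$ the most significant digit. The sum of the terms preceding $(\nu_1,\ldots,\nu_m)$ is
\begin{equation}\label{S}
S=\sum_{k=1}^m\nu_ku_0(z_k)\prod_{l>k}u_{\nu_l}(z_l)\prod_{l<k}(u_0+u_1)(z_l).
\end{equation}
Thus $|S|$ is the modulus of
\[
\alpha\sum_{k=1}^m\nu_ky(z_k)\prod_{l<k}\big(1+\alpha y(z_l)\big).
\]
This variable has mean $\alpha m/\pi$ and $L^2$ norm at most $2\alpha m$. By the Paley--Zygmund inequality, $\PP(|S|\ge c\sqrt m)\ge c$.

The functions $u_0,u_1$ are bounded by one, and their derivatives on the circle are at most $C\log m/\operatorname{dist}(z,\{\pm i\})$. Hence, for some $M=2^p\le m^C$, their Fej\'er means $v_0,v_1$ of degree less than $M$ satisfy $\|u_j-v_j\|_{12}\le m^{-3}$. Replace $u_j$ by $v_j$ in $F$ and in \eqref{S}, one factor at a time. The factors depend on different variables and have $L^{12}$ norms at most $1+C/m$. So $F$ and $S$ change by $O(1/m)$ in $L^{12}$.

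Now put
\[
f(x)=\prod_{k=1}^mz_k^{M-1}(v_0+v_1)(z_k),\qquad z_k=\zeta_k\exp\big(2\pi i(2M)^{k-1}x\big),\quad|\zeta_k|=1 .
\]
The spectrum of $z^{M-1}v_j$ lies in $[jM,(j+1)M)$. Thus the spectrum of $f$ lies in $[0,2^d)$, where $d=m(p+1)$. The term $j$ consists of the frequencies whose binary digits number $k(p+1)$ equal $j_k$, $1\le k\le m$. Make these $m$ digits the most significant ones, keeping their mutual order. Then the modified $S$ is a partial sum of $f$, up to a unimodular factor. By Fubini's theorem and Markov's inequality, we can choose the $\zeta_k$ so that $\|f\|_{12}\le C$ and the maximal partial sum exceeds $c\sqrt m$ on a set of measure at least $c$.

Let $h=f\mathbf 1_{\{|f|\le m^{1/4}\}}$, so that $\|f-h\|_2\le Cm^{-5/4}$. Let $\mathcal K$ have Fourier coefficients equal to $1$ on $[0,2^d]$, equal to $0$ outside $(-2^d,2^{d+1})$, and linear in between. It is a sum of two modulated Fej\'er kernels, so $\|\mathcal K\|_1\le2$. Put
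\[
g(x)=\exp(2\pi i\,5\cdot2^dx)\,(\mathcal K*h)(x),\qquad n=d+3,
\]
and leave the three new digits in place. Since $\mathcal K*f=f$, the polynomial $g$ differs from $\exp(2\pi i\,5\cdot2^dx)f$ by $O(m^{-5/4})$ in $L^2$. By the Menshov--Rademacher inequality, their maximal partial sums differ by $O(nm^{-5/4})=o(1)$ in $L^2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{L5} with $m_s=2^s$ for $s\ge s_0$. We obtain integers $n_s$, polynomials $g_s$ and sets $E_s$ of measure at least $c$. Put $b_{s_0}=0$ and $b_{s+1}=b_s+n_s$, so that $b_{s+1}\le Cm_s\log m_s$. Let $\gamma$ order the digits $b_s+1,\ldots,b_{s+1}$ as in the lemma. In the new order, the indices of $g_s(2^{b_s}x)$ lie in $[2^{b_{s+1}-1},2^{b_{s+1}})$.

Let $\mathcal S$ be an infinite set of integers $s\ge s_0$. The set of $x$ with $2^{b_s}x\in E_s\pmod1$ for infinitely many $s\in\mathcal S$ has measure at least $c$. It is invariant under translations by dyadic rationals, so it has full measure.

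The series $\sum_sm_s^{-3/8}g_s(2^{b_s}x)$ converges uniformly. For almost every $x$, the rearranged Fourier partial sums of its sum oscillate by at least $cm_s^{1/8}$ in infinitely many blocks. This proves (1).

If $w(n)=o(\log n/\log\log n)$, then $w(2^{b_{s+1}})=o(m_s)$. For a sufficiently sparse infinite $\mathcal S$, the series $\sum_{s\in\mathcal S}m_s^{-1/2}g_s(2^{b_s}x)$ satisfies $\sum|a_n|^2w(n)<\infty$ and diverges almost everywhere in the new order. This proves (2).
\end{proof}

Question 2 of \cite{Kar} asks for a bound of trigonometric maximal sums by Walsh maximal sums, with a constant independent of the order of the chaos. By Theorems \ref{TB} and \ref{T3}, no such bound holds for all orderings of the digits, even in $L^2$. So it cannot be derived from multiplicativity alone. Theorem \ref{T3} makes no assertion about the natural order. We close with two questions left open here.

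\begin{prob}
Let $\phi_k$ be independent and identically distributed, with mean zero and variance one. Is their product system always a convergence system?
\end{prob}

\begin{prob}
What is the exact Weyl multiplier for the class of all digit permutations of the trigonometric system? By Theorem \ref{T3} it lies between $\log n/\log\log n$ and $\log^2n$.
\end{prob}

\end{document}
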